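\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\BL}{BL}

\title{Regularizations of positive sets compatible with enlargements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the regularizations $A\mapsto RA$ of maximally positive sets in SSD spaces which depend only on the quadratic form. Such a rule is called natural if it commutes with isometries and products, preserves inclusions in the biggest enlargement and is continuous. We prove that on an infinite-dimensional separable Hilbert space the identity is the only natural rule. In finite dimensions, suppose in addition that $RA$ lies in the smallest closed enlargement of $A$, at a level depending only on the space. We show that the rescaled iterates of $R$ then converge to the spacelike mean curvature flow, and that the time-$t$ maps of this flow are the only infinitely divisible rules of this kind. No locality, differentiability or scaling law is assumed. In particular, up to the unit of time, there is exactly one nontrivial semigroup of such regularizations of Lipschitz continuous, strongly monotone operators.

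\section{Introduction}

Positive sets in symmetrically self-dual (SSD) spaces were proposed by Simons \cite{Si} as a setting for those parts of monotone operator theory which use only the quadratic form $q(x,x^*)=\langle x,x^*\rangle$. Bo\c{t} and Csetnek \cite{BC} showed that the theory of enlargements, developed in \cite{BIS,Sv,BS}, is one of these parts: a maximally $q$-positive set $A$ has a biggest enlargement $E^A$ and a smallest closed enlargement $\overline{E_A}$. Enlargements approximate $A$ by sets which are in general no longer positive. The other classical way of approximating a maximally monotone operator is to replace it by a more regular maximally monotone operator. This is done by the Yosida regularization and by the self-dual procedures of \cite{Go,BMW,Wa}, which were designed to commute with inversion. All of these depend on a scalar product, and they do not commute with linear changes of variables.

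We ask which regularizations depend, as enlargements do, on $q$ alone, and are compatible with enlargements. The answer is rigid. In infinite dimensions there is none but the identity. In finite dimensions all of them generate, by iteration, one and the same evolution, which for a monotone operator $T$ is
\begin{equation}\label{opflow}
\partial_tT=\sum_{i,j}\big[(DT+DT^{\top})^{-1}\big]_{ij}\,\partial_i\partial_jT .
\end{equation}
Geometrically, the graph moves by its mean curvature with respect to $q$.

This flow has been studied by Ecker \cite{Ec}, Li and Salavessa \cite{LS} and Lambert and Lotay \cite{LL}. Our contribution is the converse statement that structural properties alone force it. The closest earlier work we know is the axiomatic derivation of scalar parabolic equations by Alvarez, Guichard, Lions and Morel \cite{AGLM}. There the comparison axiom is the pointwise order of functions, and locality and regularity in time are postulated. Here the equation is a system, the pointwise order is replaced by inclusion in an enlargement, and locality, regularity and parabolic scaling are conclusions.

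In Section 2 we fix the notation and collect what is needed about enlargements and about the flow.

In Section 3 we define natural rules. We show that each of them has a linearization, which is an invariant mean, and that this mean controls the rule on every set on which it is defined, however far from linear (Proposition \ref{key}).

In Section 4 we treat finite dimensions. The mean turns out to be Gaussian (Theorem \ref{gauss}). This leads to a limit theorem with a rate (Theorem \ref{limit}) and to the classification of the infinitely divisible regularizations and of the semigroups (Theorem \ref{main}).

In Section 5 we prove that there is no nontrivial natural rule in infinite dimensions (Theorem \ref{infinite}). We then show that all conclusions remain valid when the axioms are imposed on monotone operators only (Corollary \ref{operators}).

\section{Preliminary notions and results}

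An \emph{SSD space} is a real vector space $B$ with a symmetric bilinear form $\lfloor\cdot,\cdot\rfloor$, and $q(b)=\frac12\lfloor b,b\rfloor$. A nonempty set $A\subseteq B$ is \emph{$q$-positive} if $q(a-a')\ge0$ for all $a,a'\in A$. For real Hilbert spaces $X,Y$, possibly zero, let $B(X,Y)$ be $X\times Y$ with
$$\lfloor(u;v),(u';v')\rfloor=\langle u,u'\rangle-\langle v,v'\rangle .$$
We put $B^{n,m}=B(\R^n,\R^m)$. Every finite-dimensional SSD space with a nondegenerate form is of this type. We identify $B(X,Y)\times B(X',Y')$ with $B(X\times X',Y\times Y')$. An \emph{isometry} between two such spaces is an affine homeomorphism $g$ with $q(gb-gb')=q(b-b')$. It need not respect the splitting into $X$ and $Y$.

By Kirszbraun's theorem, the maximally $q$-positive subsets of $B=B(X,Y)$ are the graphs of the nonexpansive maps $f:X\to Y$, and we identify a map with its graph. We denote by $\U(B)$ the family of those with $\Lip f<1$. These are the maximally $q$-positive sets on which $q(a-a')\ge\kappa\|a-a'\|^2$ for some $\kappa>0$. Thus $\U$ is stable under isometries and products.

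For maximally $q$-positive sets $A,A'$ let
$$\lambda_A(b)=\sup_{a\in A}\,-q(b-a),\qquad e(A,A')=\sup_{a'\in A'}\lambda_A(a')=e(A',A).$$
The function $\lambda_A$ is nonnegative and vanishes exactly on $A$, and $\Phi_A=\lambda_A+q$ is the Fitzpatrick function. By \cite[Propositions 8 and 18]{BC}, the biggest and the smallest closed enlargement satisfying the transportation formula correspond in these spaces to $\Phi_A$ and to its conjugate with respect to $\lfloor\cdot,\cdot\rfloor$. Explicitly,
$$E^A(\varepsilon)=\{x:\lambda_A(x)\le\varepsilon\},\qquad
\overline{E_A}(\varepsilon)=\{x:-q(x-b)\le\lambda_A(b)+\varepsilon\mbox{ for all }b\in B\}.$$
Consequently,
\begin{equation}\label{incl}
A'\subseteq E^A(\varepsilon)\Leftrightarrow e(A,A')\le\varepsilon,\qquad
A'\subseteq\overline{E_A}(\varepsilon)\Leftrightarrow\lambda_{A'}\le\lambda_A+\varepsilon .
\end{equation}
We shall also use that $q(x-y)\ge-4\varepsilon$ for $x,y\in E^A(\varepsilon)$, see \cite[Corollary 15]{BC}.

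For $0\le\theta<1$ and $d,s\geq0$ one has
\begin{equation}\label{elem}
(d+\theta s)^2-s^2\le d^2/(1-\theta^2).
\end{equation}
Hence, if $\Lip f\le\theta$,
\begin{equation}\label{lam}
|v-f(u)|^2\le2\lambda_f(u;v)\le\frac{|v-f(u)|^2}{1-\theta^2},\qquad
\|f-\tilde f\|_\infty^2\le2e(f,\tilde f)\le\frac{\|f-\tilde f\|_\infty^2}{1-\theta^2}.
\end{equation}
The lower bounds hold for every nonexpansive $f$.

\begin{lemma}\label{lip}
Let $f:X\to Y$ be nonexpansive and $0<\theta<1$. Then $\Lip f\le\theta$ if and only if $2e(f,f+v)\le|v|^2/(1-\theta^2)$ for all $v\in Y$.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{lam}. Conversely, with $w=f(u)-f(u')$ we have $|w-v|^2-|u-u'|^2\le|v|^2/(1-\theta^2)$. The choice $v=(1-\theta^{-2})w$ gives $|w|\le\theta|u-u'|$.
\end{proof}

\begin{example}\label{mono}
For a Hilbert space $H$, Minty's coordinates $u=(x+x^*)/\sqrt2$, $v=(x-x^*)/\sqrt2$ identify $H\times H$, with $q(x,x^*)=\langle x,x^*\rangle$, with $B(H,H)$. The family $\U$ consists of the Lipschitz continuous, strongly monotone operators $T:H\to H$. Among the isometries are the translations of the graph, the changes of variables $T\mapsto L^*TL$ with $L$ invertible, the addition of a bounded skew operator and the inversion $T\mapsto T^{-1}$.
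\end{example}

The \emph{spacelike mean curvature flow} in $B^{n,m}$ is the system
\begin{equation}\label{flow}
\partial_tf=\sum_{i,j}\gamma^{ij}\partial_i\partial_jf,\qquad(\gamma^{ij})=\gamma^{-1},\quad\gamma=I-Df^\top Df .
\end{equation}
By a \emph{solution} we mean a continuous map $f:\R^n\times[0,t_*)\to\R^m$ which is smooth and satisfies \eqref{flow} for $t>0$, and for which $\Lip f(\cdot,t)$ stays away from $1$ on compact time intervals. The form $\lfloor\cdot,\cdot\rfloor$ induces the Riemannian metric $\gamma$ on the graph $M_t$ of $f(\cdot,t)$, and \eqref{flow} says that the normal velocity of $M_t$ is its mean curvature vector. If $\frac d{dt}$ is the derivative along normal trajectories, $\Delta$ the Laplacian of $M_t$ and $\mathrm{II}$ its second fundamental form, then (see \cite[Section 3]{LL})
\begin{equation}\label{evol}
\Big(\frac d{dt}-\Delta\Big)q(\cdot-b)=-n,\qquad
\Big(\frac d{dt}-\Delta\Big)\|\mathrm{II}\|^2\le-\frac2m\|\mathrm{II}\|^4 .
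\end{equation}

The next result is obtained by known methods, cf. \cite{LS,LL}, and \cite{SST} for a two-point maximum principle in the stationary case. We include a proof because we need this exact form. For $n=0$ or $m=0$ the flow is constant.

\begin{proposition}\label{exist}
Let $f_0:\R^n\to\R^m$ satisfy $\Lip f_0\le\theta<1$. There is exactly one solution $f$ on $[0,\infty)$ with $f(\cdot,0)=f_0$. With $\M_tf_0=f(\cdot,t)$ the following hold:
\begin{enumerate}
\item[(i)] $\lambda_{\M_tf_0}\le\lambda_{f_0}+nt$, and so $\|\M_tf_0-f_0\|_\infty\le\sqrt{2nt}$;
\item[(ii)] $e(\M_tf_0,\M_t\tilde f_0)\le e(f_0,\tilde f_0)$ and $\Lip\M_tf_0\le\theta$;
\item[(iii)] $|\partial_t^kD^lf|\le Ct^{(1-2k-l)/2}$ for $k+l\ge1$, with $C=C(n,m,\theta,k,l)$;
\item[(iv)] $(\M_t)$ is a semigroup which commutes with isometries and products, and each $\M_t$ is continuous for pointwise convergence of $\theta$-Lipschitz maps.
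\end{enumerate}
\end{proposition}

\begin{proof}
We first prove (i) and (ii) for arbitrary solutions. On $M_t$ the function $q(\cdot-b)$ tends to $+\infty$ at infinity, locally uniformly in $t$. By \eqref{evol} and the maximum principle, $\min_{M_t}q(\cdot-b)\ge\min_{M_0}q(\cdot-b)-nt$, which is (i).

Let $M_t,M_t'$ be two solutions with $\varepsilon=e(M_0,M_0')<\infty$. By (i), both lie in $E^{M_0}(\varepsilon+nt)$, so $q(x-y)\ge-4(\varepsilon+nt)$ on $M_t\times M_t'$. Hence, for $\delta>0$, the function
$$W(x,y,t)=q(x-y)+\delta\big(q(x)+q(y)+(2n+1)t\big)$$
attains its minimum over $0\le t\le t_1$, $x\in M_t$, $y\in M_t'$. Suppose that this happens at some $t>0$. Normal spaces are negative definite, so the orthogonal projection $T_xM_t\to T_yM_t'$ does not decrease lengths. Its singular value decomposition gives orthonormal bases $(p_i)$, $(p_i')$ with $\lfloor p_i,p_i'\rfloor\ge1$. Let $W_{ii}\ge0$ be the second derivative of $W$ when $x$ and $y$ move along geodesics with velocities $p_i$ and $p_i'$. The mean curvature terms cancel in
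$$0\ge\frac{dW}{dt}-\sum_iW_{ii}=\delta+\sum_i\big(2\lfloor p_i,p_i'\rfloor-2\big)>0,$$
a contradiction. So the minimum is attained at $t=0$, and $\delta\to0$ gives $e(M_t,M_t')\le\varepsilon$. This implies uniqueness and, by Lemma \ref{lip}, the rest of (ii).

For smooth periodic $f_0$, a periodic solution exists for a short time by the standard theory of parabolic systems on a torus. It is $\theta$-Lipschitz, and \eqref{evol} gives $\|\mathrm{II}\|^2\le m/(2t)$. Thus $|D^2f|+|\partial_tf|\le Ct^{-1/2}$. The coefficients of \eqref{flow} are therefore H\"older continuous for $t>0$, and the interior Schauder estimates together with parabolic rescaling give (iii). In particular, the solution exists for all time. An arbitrary $f_0$ is a pointwise limit of smooth periodic $\theta$-Lipschitz maps: compose it with a sawtooth function in each coordinate and mollify. By (i), (iii) and the Arzel\`a--Ascoli theorem, a subsequence of the corresponding solutions converges to a solution starting at $f_0$. The same compactness, combined with uniqueness, gives the continuity in (iv). The other assertions of (iv) follow from uniqueness, since time translates, isometric images and products of solutions are solutions.
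\end{proof}

\section{Natural rules in SSD spaces}

Throughout this section $X$ and $Y$ range either over all finite-dimensional or over all separable Hilbert spaces.

\begin{definition}\label{nat}
Suppose that $R$ assigns to every $A\in\U(B)$, for every $B=B(X,Y)$, a maximally $q$-positive set $RA\subseteq B$. We call $R$ a \textbf{natural rule} if:
\begin{enumerate}
\item[(R1)] $R(gA)=gRA$ for every isometry $g$;
\item[(R2)] $R(A\times A')=RA\times RA'$;
\item[(R3)] $A'\subseteq E^A(\varepsilon)$ implies $RA'\subseteq E^{RA}(\varepsilon)$;
\item[(R4)] if $f_j\to f$ uniformly on bounded sets and $\sup_j\Lip f_j<1$, then $Rf_j\to Rf$ pointwise.
\end{enumerate}
A natural rule on the finite-dimensional spaces is a \textbf{natural regularization} if, in addition,
\begin{enumerate}
\item[(R5)] for every $B$ there is $\varepsilon_B\ge0$ with $RA\subseteq\overline{E_A}(\varepsilon_B)$ for all $A\in\U(B)$.
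\end{enumerate}
\end{definition}

\begin{example}\label{ex}
(a) By Proposition \ref{exist} and \eqref{incl}, each $\M_t$ is a natural regularization, with $\varepsilon_B=nt$ on $B^{n,m}$.

(b) In finite dimensions, the convolution of $f$ with the heat kernel is a semigroup which satisfies (R2)--(R5); for (R3) and (R5) use Jensen's inequality. It commutes with the isometries which respect the splitting. So the full strength of (R1) is needed in what follows.
\end{example}

Let $R$ be a natural rule. The graph of the zero map is invariant under $(u;v)\mapsto(u;-v)$, so $R0=0$. Moreover, $R(f+v)=Rf+v$ for $v\in Y$. Taking the product with a point of $B(\{0\},\R)$, we get $R(f,s)=(Rf,s)$ for every constant $s\in\R$. By \eqref{incl}, (R3) means that
\begin{equation}\label{contr}
e(Rf,R\tilde f)\le e(f,\tilde f).
\end{equation}
Lemma \ref{lip} now gives $\Lip Rf\le\Lip f$, so $R$ maps $\U$ into itself. Comparison with the zero map gives $\|Rf\|_\infty\le\|f\|_\infty$.

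Let $\BL(X)$ be the space of bounded Lipschitz functions $X\to\R$. Fix an ultrafilter on $(0,1)$ converging to $0$, write $\lim_\delta$ for the limit along it, and put
$$\ell_X(\varphi)=\lim_\delta\delta^{-1}R(\delta\varphi)(0)\qquad\mbox{for }\varphi\in\BL(X).$$
The following lemma is a vector-valued relative of an observation of Crandall and Tartar \cite{CT}.

\begin{lemma}\label{mean}
The functional $\ell_X$ is linear, positive and invariant under the orthogonal group of $X$, and $\ell_X(1)=1$. If $\varphi\in\BL(X)$ is regarded as a function on $X\times X'$, then $\ell_{X\times X'}(\varphi)=\ell_X(\varphi)$.
\end{lemma}

\begin{proof}
For bounded Lipschitz $\Phi:X\to\R^2$ let $\Lambda\Phi=\lim_\delta\delta^{-1}R(\delta\Phi)(0)$. By \eqref{contr} and \eqref{lam}, $|\Lambda\Phi-\Lambda\Psi|\le\|\Phi-\Psi\|_\infty$. We also have $\Lambda(\Phi+v)=\Lambda\Phi+v$ for $v\in\R^2$, and $\Lambda(\varphi\nu)=\ell_X(\varphi)\nu$ for unit vectors $\nu$. If $\langle\nu,\Phi\rangle\le\langle\nu,\Psi\rangle$ on $X$, then for all $s>0$
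$$|\Lambda\Phi-\Lambda\Psi+s\nu|^2\le\|\Phi-\Psi+s\nu\|_\infty^2\le s^2+\|\Phi-\Psi\|_\infty^2 .$$
Letting $s\to\infty$, we obtain $\langle\nu,\Lambda\Phi\rangle\le\langle\nu,\Lambda\Psi\rangle$. Thus $\ell_X$ preserves order, and $\langle\nu,\Lambda\Phi\rangle$ depends only on $\langle\nu,\Phi\rangle$, so it equals $\ell_X(\langle\nu,\Phi\rangle)$. Therefore
$$\ell_X(\alpha\varphi+\beta\psi)=\alpha\ell_X(\varphi)+\beta\ell_X(\psi)\qquad\mbox{whenever }\alpha^2+\beta^2=1 .$$
The choice $\psi=0$ gives homogeneity for $|\alpha|\le1$, hence for all $\alpha$, and additivity follows. The remaining assertions are immediate from (R1) and (R2).
\end{proof}

The next proposition is our main tool. We add one negative direction and move a set by $1/\delta$ along it. At that distance a perturbation of size $\delta$ changes $q$ by an amount of order one, so the linearization of $R$ yields information on sets which are not close to linear.

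\begin{proposition}\label{key}
Let $F:X'\to Y$ be bounded, let $f:X'\times X\to Y$, and suppose that $\Lip F<1$ and $\Lip f<1$. Let $\varphi:X\to\R$ satisfy $\lambda_f(y,u;F(y))\le\varphi(u)$ for all $y\in X'$ and $u\in X$. Then
$$\lambda_{Rf}(0,0;RF(0))\le\sup\{\ell_X(\psi):\psi\in\BL(X),\ \psi\le\varphi\}.$$
\end{proposition}

\begin{proof}
For $j\ge\|F\|_\infty$ let $f_j$ be the composition of $f$ with the projection onto the closed ball of radius $j$ about $0$ in $Y$. Put
$$\psi(u)=\sup_y\lambda_{f_j}(y,u;F(y))=\frac12\sup_{y,y',w}\big(|f_j(y',u+w)-F(y)|^2-|y-y'|^2-|w|^2\big).$$
Then $0\le\psi\le2j^2$, and $\psi$ is Lipschitz, being a supremum of functions with a common Lipschitz constant. The projection fixes $F(y)$, so $|f_j-F(y)|\le|f-F(y)|$ and $\psi\le\varphi$.

For small $\delta$ consider the maps $(f_j,1/\delta)$ and $(y,u)\mapsto(F(y),\delta\psi(u))$ from $X'\times X$ to $Y\times\R$. For this pair,
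$$2e\le\sup_u\big(2\psi(u)+(\delta^{-1}-\delta\psi(u))^2\big)=\delta^{-2}+\delta^2\|\psi\|_\infty^2 .$$
By (R2), their images under $R$ are $(Rf_j,1/\delta)$ and $(y,u)\mapsto(RF(y),R(\delta\psi)(u))$. Hence \eqref{contr} yields
$$2\lambda_{Rf_j}(0,0;RF(0))+\big(\delta^{-1}-R(\delta\psi)(0)\big)^2\le\delta^{-2}+\delta^2\|\psi\|_\infty^2 .$$
Expanding the square and passing to the limit in $\delta$, we get $\lambda_{Rf_j}(0,0;RF(0))\le\ell_X(\psi)$. Finally, $Rf_j\to Rf$ pointwise by (R4), and so $\lambda_{Rf}\le\liminf_j\lambda_{Rf_j}$.
\end{proof}

\section{Natural regularizations in finite-dimensional SSD spaces}

We denote by $G_n$ a standard Gaussian vector in $\R^n$ and by $\Ex$ the expectation. A linear map $P:\R^n\to B^{n,m}$ is called a \emph{frame} if $\lfloor Pu,Pu\rfloor=|u|^2$ for all $u$.

\begin{theorem}\label{gauss}
For every natural regularization $R$ there is a number $c=c(R)\ge0$ such that $\ell_{\R^n}(\varphi)=\Ex\varphi(\sqrt{2c}\,G_n)$ for all $n$ and all $\varphi\in\BL(\R^n)$. Moreover:
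\begin{enumerate}
\item[(i)] for all $A\in\U(B^{n,m})$, all $b\in B^{n,m}$ and all frames $P$,
$$\lambda_{RA}(b)\le\Ex\lambda_A(b+\sqrt{2c}\,PG_n);$$
\item[(ii)] $\varepsilon_B\ge nc$ for $B=B^{n,m}$ with $m\ge1$, and $c=0$ if and only if $R$ is the identity;
\item[(iii)] if $R'$ is a natural regularization, then so is $R'R$, and $c(R'R)=c(R')+c(R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: $\ell_{\R^n}$ is a probability measure with finite variance.} Let $B=B^{n,m}$, let $\nu\in\R^m$ be a unit vector and let $\varphi_r(u)=\min\{|u|^2,r^2\}$. For $f=\delta\varphi_r\nu$ and $b=(0;-\nu/(2\delta))$ we have
$$2\lambda_f(b)\le\frac1{4\delta^2}+\delta^2r^4,\qquad
2\lambda_{Rf}(b)\ge\frac1{4\delta^2}+\delta^{-1}R(\delta\varphi_r)(0).$$
By (R5) and \eqref{incl}, $\ell_{\R^n}(\varphi_r)\le2\varepsilon_B$ for all $r$. By the Riesz theorem, $\ell_{\R^n}$ is given by a measure $\mu_n$ on the compactly supported Lipschitz functions. If $\psi\in\BL(\R^n)$ vanishes on the ball of radius $r$, then $|\psi|\le\|\psi\|_\infty\varphi_r/r^2$, so $|\ell_{\R^n}(\psi)|\le2\varepsilon_B\|\psi\|_\infty/r^2$. It follows that $\mu_n$ represents $\ell_{\R^n}$ on all of $\BL(\R^n)$, that it is a probability measure, and that
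\begin{equation}\label{var}
\int|u|^2\,d\mu_n(u)\le2\varepsilon_B .
\end{equation}

\emph{Step 2: two estimates.} Proposition \ref{key} with $X'=\{0\}$ and $F=0$ gives $\lambda_{RA}(0)\le\int\lambda_A(u;0)\,d\mu_n(u)$. The orthogonal complement of the range of a frame $P$ is negative definite of dimension $m$, so $(u;0)\mapsto b+Pu$ extends to an isometry of $B^{n,m}$. By (R1),
\begin{equation}\label{K}
\lambda_{RA}(b)\le\int\lambda_A(b+Pu)\,d\mu_n(u).
\end{equation}
Now let $\|f\|_\infty\le K$ and $\Lip f\le\theta$, where $0<\theta<1$. Put $\bar f(u)=\int f(u+w)\,d\mu_n(w)$ and $d=Rf(u)-\bar f(u)$. We apply \eqref{K} with $Pw=(w;0)$ and $b=(u;\bar f(u)-sd)$. By \eqref{lam}, $(1-\theta^2)(1+s)^2|d|^2\le K^2+s^2|d|^2$. For $s=\theta^{-2}-1$ this becomes
\begin{equation}\label{Q}
\|Rf-\bar f\|_\infty\le\theta K/\sqrt{1-\theta^2}.
\end{equation}

\emph{Step 3: $\mu_n$ is Gaussian.} By Lemma \ref{mean}, the characteristic function of $\mu_n$ is $\chi(|\xi|)$, with the same function $\chi$ for all $n$. Schoenberg's theorem \cite{Sc} states that such a $\chi$ has the form $\chi(r)=\Ex e^{-\sigma^2r^2/2}$ for a random variable $\sigma\ge0$. So $\mu_n$ is the law of $\sigma G_n$, with $\sigma$ independent of $G_n$. We have to show that $\sigma$ is constant.

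Fix $r>0$ and $K\ge1$, put $\alpha=\Ex e^{ir\sigma}$ and identify $\mathbb C$ with $\R^2$. Let
$$F_N:\R^N\to\R^2,\qquad F_N(y)=K\exp\big(ir|y|/\sqrt N\big).$$
Then $|F_N|=K$ and $\Lip F_N\le\theta_N:=Kr/\sqrt N$. By \eqref{Q} and the law of large numbers,
\begin{equation}\label{zN}
z_N:=RF_N(0)\to K\alpha\qquad(N\to\infty).
\end{equation}
We take $N$ so large that $\theta_N<1$ and $(1-\theta_N^2)^{-1}\le1+1/(4K^2)$.

Let $V:\R^2\to\R$, $V(w)=|w|/2$, and $\rho=RV(0)$. On $B(\R^N\times\R^2,\R^2\times\R)$ consider the isometry
$$g(y,w;z,\zeta)=\Big(y,\frac{5w+3z}4;\frac{3w+5z}4,\zeta\Big),$$
and put $A=g(F_N\times V)$ and $L=3K/2$. Let $a=g(y',w;z',|w|/2)\in A$, where $z'=F_N(y')$, and let $b=(y,u;z,L)$, where $z=F_N(y)$. Then
$$-2q(a-b)=\Big|\frac{3w+z'}4+z'-z\Big|^2-|y'-y|^2-\Big|\frac{5w+3z'}4-u\Big|^2+\Big(L-\frac{|w|}2\Big)^2 .$$
By \eqref{elem} and the choice of $N$, the sum of the first two terms is at most
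$$\frac{|3w+z'|^2}{16(1-\theta_N^2)}\le\frac{|3w+z'|^2}{16}+\frac{|w|^2+1}4 .$$
Furthermore,
$$\frac{|3w+z'|^2-|5w+3z'|^2}{16}=-|w|^2-\frac32\langle w,z'\rangle-\frac{K^2}2\le-|w|^2+L|w|-\frac{K^2}2 .$$
Adding the remaining terms, we find
$$-2q(a-b)\le L^2-\frac{K^2}2-\frac{|w|^2}2+\frac52|u||w|+\frac32K|u|+\frac14 ,$$
and therefore
$$2\lambda_A(y,u;F_N(y),L)\le L^2-\frac{K^2}2+4|u|^2+2K|u|+1 .$$
On the other hand, $RA=g(RF_N\times RV)$ contains the point $(0,3z_N/4;5z_N/4,\rho)$, so
$$2\lambda_{RA}(0,0;z_N,L)\ge(L-\rho)^2-\frac{|z_N|^2}2 .$$
We apply Proposition \ref{key} with $X'=\R^N$, $X=\R^2$ and $F=(F_N,L)$, and then let $N\to\infty$. In view of \eqref{zN},
$$\frac{K^2}2(1-|\alpha|^2)\le3K\rho+\int(4|u|^2+2K|u|+1)\,d\mu_2(u).$$
Neither $\rho$ nor $\mu_2$ depends on $K$, so by \eqref{var} the right-hand side is $O(K)$. Hence $|\Ex e^{ir\sigma}|=1$ for every $r$, which means that $\sigma$ is constant. We put $c=\sigma^2/2$.

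\emph{Step 4: conclusion.} Assertion (i) is \eqref{K}, and $\varepsilon_B\ge nc$ is \eqref{var}. If $c=0$, then $\lambda_{RA}\le\lambda_A$, so $A\subseteq RA$, and $A=RA$ by maximality. The converse is clear. The axioms pass to compositions; for (R5) use \eqref{incl}. Applying \eqref{Q} twice, we get $R'R(\delta\varphi)=\delta\,\varphi*\mu_n*\mu_n'+O(\delta^2)$, where $\mu_n'$ is the measure of $R'$. This proves (iii).
\end{proof}

\begin{remark}
One has $c(\M_t)=t$, so the bound in (ii) is attained. Indeed, the solution with $f_0(u)=\delta\cos u$ satisfies $\partial_tf=(1+O(\delta^2))\partial_u^2f$. By the maximum principle it differs from $\delta e^{-t}\cos u$ by $O(\delta^3)$.
\end{remark}

When several regularizations are composed, the frame in Theorem \ref{gauss} (i) can be chosen anew at each step. We choose it tangent to the flow. This is a discrete form of the stochastic representation of the Euclidean mean curvature flow given by Soner and Touzi \cite{ST}, which is related to the use of distance functions in \cite{AS}.

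\begin{theorem}\label{limit}
Let $R_1,\dots,R_k$ be natural regularizations, $t=\sum_jc(R_j)$ and $h=\max_jc(R_j)>0$. If $f_0:\R^n\to\R^m$ and $\Lip f_0\le\theta<1$, then
$$\|R_k\cdots R_1f_0-\M_tf_0\|_\infty\le C\sqrt{h\log(2+t/h)},$$
where $C$ depends only on $n$, $m$ and $\theta$.
\end{theorem}

\begin{proof}
Write $f(\cdot,s)=\M_sf_0$, $c_j=c(R_j)$, $s_j=h+c_1+\dots+c_j$ and $f_j=R_j\cdots R_1f_0$. With $\gamma$ as in \eqref{flow}, the map $P(u,s)=(\gamma^{-1/2};Df\,\gamma^{-1/2})$, evaluated at $(u,s)$, is a frame.

Fix $u_k\in\R^n$ and put $b_k=(u_k;f(u_k,s_k))$. For independent copies $G^{(j)}$ of $G_n$, define random points $b_j=(u_j;v_j)$ by
$$b_{j-1}=b_j+\sqrt{2c_j}\,P(u_j,s_j)G^{(j)},\qquad j=k,\dots,1 .$$
Theorem \ref{gauss} (i), applied conditionally on $b_j$, gives $\Ex\lambda_{f_j}(b_j)\le\Ex\lambda_{f_{j-1}}(b_{j-1})$. By \eqref{lam},
\begin{equation}\label{chain}
|f_k(u_k)-f(u_k,t+h)|^2\le2\lambda_{f_k}(b_k)\le2\Ex\lambda_{f_0}(b_0)\le\frac{\Ex|v_0-f_0(u_0)|^2}{1-\theta^2}.
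\end{equation}
Let $w_j=v_j-f(u_j,s_j)$ and $\xi_j=u_{j-1}-u_j$. Then $w_k=0$ and
$$d_j:=w_{j-1}-w_j=f(u_j,s_j)+Df(u_j,s_j)\xi_j-f(u_j+\xi_j,s_j-c_j).$$
Denote by $\Ex_j$ the conditional expectation given $b_k,\dots,b_j$. Conditionally, $\xi_j$ is a centred Gaussian vector with covariance $2c_j\gamma^{-1}$. We expand $d_j$ by Taylor's formula and use Proposition \ref{exist} (iii). First, $|d_j|\le Cs_{j-1}^{-1/2}(|\xi_j|^2+c_j)$. Second,
$$d_j=c_j\partial_sf-\tfrac12D^2f[\xi_j,\xi_j]+(\mbox{terms odd in }\xi_j)+O\big(s_{j-1}^{-3/2}(|\xi_j|^4+c_j^2)\big),$$
with the derivatives taken at $(u_j,s_j)$. By \eqref{flow}, the first two terms cancel under $\Ex_j$. Hence
$$\Ex_j|d_j|^2\le Cc_j^2s_{j-1}^{-1},\qquad|\Ex_jd_j|\le Cc_j^2s_{j-1}^{-3/2}.$$
Since $c_j\le h$ and $s_j\le2s_{j-1}$,
$$\sum_jc_j^2s_{j-1}^{-1}\le2h\int_h^{t+h}\frac{ds}s,\qquad
\sum_jc_j^2s_{j-1}^{-3/2}\le3h\int_h^\infty\frac{ds}{s^{3/2}}=6\sqrt h .$$
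The variables $d_j-\Ex_jd_j$ are mutually orthogonal, so $\Ex|w_0|^2\le Ch\log(2+t/h)$. By Proposition \ref{exist} (i), both $\|f(\cdot,h)-f_0\|_\infty$ and $\|f(\cdot,t+h)-f(\cdot,t)\|_\infty$ are at most $\sqrt{2nh}$. The assertion now follows from \eqref{chain}, because $u_k$ is arbitrary.
\end{proof}

We call a natural regularization $R$ \emph{infinitely divisible} if for every $k\geq1$ it is the $k$-th power of a natural regularization. For $h>0$ we define the \emph{rescaled} regularization $R^{[h]}A=\sqrt h\,R(A/\sqrt h)$. It is again natural. Its linearization is $\varphi\mapsto\ell_{\R^n}(\varphi(\sqrt h\,\cdot))$, so $c(R^{[h]})=hc(R)$. We can now state the main result.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] A natural regularization is infinitely divisible if and only if it equals $\M_t$ for some $t\ge0$.
\item[(ii)] A family $(S_t)_{t\ge0}$ of natural regularizations satisfies $S_{s+t}=S_sS_t$ for all $s,t\ge0$ if and only if there is $c\ge0$ with $S_t=\M_{ct}$ for all $t$.
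\item[(iii)] For every natural regularization $R$ and every $f\in\U(B^{n,m})$,
$$\big\|(R^{[1/k]})^kf-\M_{c(R)}f\big\|_\infty=O\big(\sqrt{(\log k)/k}\big)\qquad(k\to\infty).$$
\end{enumerate}
\end{theorem}

\begin{proof}
The ``if'' parts follow from Example \ref{ex} (a) and Proposition \ref{exist} (iv).

(i) If $c(R)=0$, then $R=\M_0$. Otherwise write $R=R_k^k$. By Theorem \ref{gauss} (iii), $c(R_k)=c(R)/k$, and Theorem \ref{limit} gives $R=\M_{c(R)}$ when $k\to\infty$.

(ii) Each $S_t$ is infinitely divisible, so $S_t=\M_{c(S_t)}$. The function $t\mapsto c(S_t)$ is additive and nonnegative, hence linear.

(iii) This is trivial for $c(R)=0$. Otherwise it is Theorem \ref{limit} with $h=c(R)/k$.
\end{proof}

\begin{remark}
Part (ii) assumes no continuity or measurability in $t$. We do not know whether there are natural regularizations which are not infinitely divisible. Theorems \ref{gauss} and \ref{limit} and part (iii) apply to all of them.
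\end{remark}

\section{Infinite-dimensional spaces and monotone operators}

The bound $\varepsilon_B\ge nc$ indicates that nothing survives in infinite dimensions. This is true even without (R5) and without divisibility. The proof uses a paradoxical decomposition of the kind which rules out invariant means on the Hilbert sphere, cf. \cite{Pe}.

\begin{theorem}\label{infinite}
The identity is the only natural rule on the spaces $B(X,Y)$ with $X$ and $Y$ separable.
\end{theorem}

\begin{proof}
Let first $X$ be infinite-dimensional. For an orthogonal projection $Q$ of $X$, the function $\varphi_Q(u)=|Qu|^2/(1+|u|^2)$ belongs to $\BL(X)$. All projections of infinite rank and corank are orthogonally conjugate, so by Lemma \ref{mean} they share one value $\beta$ of $\ell_X(\varphi_Q)$. Each of them is the sum of two others, hence $\beta=2\beta=0$. The identity $I$ is also such a sum, so $\ell_X(\varphi_I)=0$. For $\psi\in\BL(X)$ and $\eta>0$ there is a constant $C$ with $|\psi-\psi(0)|\le\eta+C\varphi_I$. Therefore $\ell_X(\psi)=\psi(0)$.

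Proposition \ref{key}, with $X'=\{0\}$ and $F=0$, now gives $\lambda_{RA}(0)\le\lambda_A(0)$. By translation, $\lambda_{RA}\le\lambda_A$ everywhere. Thus $A\subseteq RA$, and $A=RA$ by maximality. If $X$ is finite-dimensional, we apply this to the product of $A$ with the zero map of $\ell^2$ and use (R2).
\end{proof}

The proofs above move between spaces of different signatures, but the hypotheses are needed for monotone operators only. In the next statement, (R1)--(R5) are understood in the spaces $B(H,H)$ of Example \ref{mono}, and a rule assigns a maximally monotone operator to every Lipschitz continuous, strongly monotone operator.

\begin{corollary}\label{operators}
\begin{enumerate}
\item[(i)] Theorems \ref{limit} and \ref{main} hold for rules which are defined on the operators on the spaces $\R^d$, $d\ge1$, and satisfy (R1)--(R5). In particular, the semigroups of such rules are exactly those of the form $S_tT_0=T(\cdot,ct)$, where $c\ge0$ and $T$ is the solution of \eqref{opflow} with initial value $T_0$ given by Proposition \ref{exist}.
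\item[(ii)] A rule which is defined on the operators on an infinite-dimensional separable Hilbert space $H\cong H\times H$ and satisfies (R1)--(R4) is the identity.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $R$ be such a rule, and let $0_{k,l}$ be the zero map $\R^k\to\R^l$. For $A\in\U(B^{n,m})$ choose $k,l$ with $n+k=m+l\ge1$. By (R1), the set $R(A\times0_{k,l})$ is invariant under the translations along $\R^k$ and under the change of sign of $\R^l$. It is the graph of a nonexpansive map, so it has the form $\widetilde RA\times0_{k,l}$ with $\widetilde RA$ maximally $q$-positive. As $R0_{1,1}=0_{1,1}$, (R2) shows that $\widetilde RA$ does not depend on $k,l$ and that $\widetilde R$ extends $R$.

The axioms pass to $\widetilde R$. For (R1), extend the isometry by the identity of $B^{k,l}$. For (R2), rearrange the factors. For (R3) and (R5), use $e(A\times0_{k,l},A'\times0_{k,l})=e(A,A')$ and $\lambda_{A\times0_{k,l}}(b,0)=\lambda_A(b)$. Axiom (R4) is clear. The extension respects compositions and rescalings, so the results of Section 4 apply.

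It remains to write the flow in the coordinates $(x,x^*)$. The metric induced on the graph of $T$ is $\gamma=DT+DT^\top$. The normal velocity equals the mean curvature vector exactly when $(0,\partial_tT-\sum\gamma^{ij}\partial_i\partial_jT)$ is tangent to the graph, that is, when it vanishes. This is \eqref{opflow}.

(ii) The same construction, with the zero map of $H$ in place of $0_{k,l}$, extends the rule to all separable spaces $B(X,Y)$. Theorem \ref{infinite} applies.
\end{proof}

\begin{remark}
The results also constrain rules which are defined on all maximally monotone operators, since only the restriction to $\U$ enters the hypotheses. Every nonexpansive map $f$ is the limit of $\theta f\in\U$ as $\theta\uparrow1$, uniformly on bounded sets. So the rules classified above are also determined at every maximally monotone operator at which they are continuous for this convergence.
\end{remark}

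\end{document}
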